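\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Asymptotic observability identity for heat equations\\ with rough coefficients in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the asymptotic observability identity of G.~Wang, M.~Wang and Y.~Zhang to $\partial_tu=\dv(A(t,x)\nabla u)$ in $\R^d$, where $A$ is symmetric, bounded, uniformly elliptic and only measurable in $x$. The state $u(T)$ is recovered linearly and stably from its values on any $O(1/N)$ perturbation of the lattice $\Z^d/N$, with an $L^2$ error at most $6e^{-c\Phi}\|u(0)\|$. The exponent $\Phi$ is explicit in terms of the modulus of continuity of $A$ in time. For fixed $T$ it has the order $N^2$, $N^{4\alpha/(1+\alpha)}$ or $\ln N$ for Lipschitz, $\alpha$-H\"older or measurable dependence on time. When $d\ge2$ and the ellipticity constant exceeds one, this exponent is optimal on the lattice for every modulus, up to the constant $c$. If the points may be adapted to $A$, with the same density, the error factor $Ce^{-cTN^2}$ is attained with no regularity in time. For $A=I$ and displacements at most $L/N$ with $L<(\ln2)/\pi$, we obtain the rate $e^{-\pi^2TN^2}$.
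\end{abstract}

\noindent\textbf{Keywords.} Heat equation, rough coefficients, sampling theorem, observability, controllability

\medskip
\noindent\textbf{Mathematics Subject Classification (2020).} 35K10, 93B07, 94A20

\section{Introduction}

For $N>0$, let $\mathscr P_N$ be the space of functions in $L^2(\R^d)$ whose Fourier transform vanishes outside $[-\pi N,\pi N]^d$. By the Shannon--Whittaker theorem (see \cite[Theorem 1.1]{WWZ}), each $f\in\mathscr P_N$ satisfies
\begin{equation}\label{shannon}
f=\sum_{n\in\Z^d}f(n/N)f_{N,n}\quad\mbox{and}\quad \int_{\R^d}|f|^2\dd x=N^{-d}\sum_{n\in\Z^d}|f(n/N)|^2 .
\end{equation}
Here $f_{N,n}(x):=\prod_{j=1}^d\frac{\sin\pi(Nx_j-n_j)}{\pi(Nx_j-n_j)}$, and the functions $N^{d/2}f_{N,n}$ are orthonormal. G.~Wang, M.~Wang and Y.~Zhang found an approximate form of \eqref{shannon} for the heat equation, which they named the asymptotic observability identity.

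\begin{theorem}[{\cite[Theorem 1.2 (i), (iv)]{WWZ}}]\label{thm-old}
Let $T,N>0$, $u_0\in L^2(\R^d)$ and $u(t)=e^{t\Delta}u_0$. Then
\begin{equation}\label{old1}
\Big\|u(T)-\sum_{n\in\Z^d}u(T,n/N)f_{N,n}\Big\|_{L^2}\le C(d)\big(1+(TN^2)^{-\frac d4}\big)e^{-TN^2}\|u_0\|_{L^2}.
\end{equation}
If $\sup_n|\lambda_n-n/N|\le\varepsilon/N$ with $\varepsilon\in(0,1)$, then
\begin{equation}\label{old2}
\Big\|u(T)-\sum_{n\in\Z^d}u(T,\lambda_n)f_{N,n}\Big\|_{L^2}\le C(d)\Big(\varepsilon+\big(1+(TN^2)^{-\frac12}\big)(TN^2)^{-\frac d4}e^{-TN^2}\Big)\|u_0\|_{L^2}.
\end{equation}
\end{theorem}

This theorem is confined to constant coefficients, and the bound in \eqref{old2} does not tend to zero as $N\to\infty$. We remove both limitations and determine the size of the error. We consider
\begin{equation}\label{eq}
\partial_tu=\dv\big(A(t,x)\nabla u\big)\;\;\mbox{in}\;\;(0,\infty)\times\R^d,\qquad u(0)\in L^2(\R^d),
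\end{equation}
and observation points $\lambda=\{\lambda_n\}_{n\in\Z^d}$, not necessarily distinct, such that for some $L\ge0$,
\begin{equation}\label{points}
\sup_{n\in\Z^d}|\lambda_n-n/N|\le L/N .
\end{equation}

Our notation is the following. Functions other than Fourier transforms are real-valued. The norm and inner product of $L^2(\R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$; the latter also stands for the $H^{-1}$--$H^1$ pairing. We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, $B_r(x)$ for a ball, $\ell^2:=\ell^2(\Z^d)$ and $u(T,\lambda):=\{u(T,\lambda_n)\}_{n\in\Z^d}$. Solutions of \eqref{eq} are weak solutions in $C([0,\infty);L^2)\cap L^2_{loc}([0,\infty);H^1)$. They are continuous for $t>0$ by Nash's theorem, and $\|u(t)\|$ is nonincreasing.

A \emph{modulus} is a nondecreasing function $\mu:(0,\infty)\to(0,1]$ such that $\mu(r)/r$ is nonincreasing. For $\kappa\ge1$, the class $\mathcal A(\kappa,\mu)$ consists of the Borel functions $A$ on $[0,\infty)\times\R^d$, with values in the real symmetric matrices, such that
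\begin{equation}\label{class}
\kappa^{-1}I\le A(t,x)\le\kappa I,\qquad |A(t,x)-A(s,x)|\le\kappa\mu(|t-s|)\quad\mbox{for all $x$ and $t\neq s$}.
\end{equation}
No regularity in $x$ is assumed, and the choice $\mu\equiv1$ imposes none in $t$. Put $\psi(r):=r\mu(r)$, which is an increasing bijection of $(0,\infty)$, and define
\begin{equation}\label{Phi}
\Phi_\mu(T,N):=\int_0^T\frac{\mathrm ds}{\psi(\rho(s))},\qquad\mbox{where}\quad \rho'=\mu(\rho),\quad\psi(\rho(0))=N^{-2}.
\end{equation}
(The elementary properties of $\Phi_\mu$ are collected in Lemma \ref{lem-Phi} in the Appendix.)

Given $A$, $T$ and $N$, we say that $\lambda$ \emph{admits an identity with cost $M$ and error $\eta$} if there are functions $g_n\in L^2(\R^d)$ with
\begin{equation}\label{cost}
\Big\|\sum_{n\in\Z^d}a_ng_n\Big\|\le MN^{-d/2}\|a\|_{\ell^2}\quad\mbox{for all }a\in\ell^2,
\end{equation}
such that every solution $u$ of \eqref{eq} satisfies
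\begin{equation}\label{identity}
u(T)=\sum_{n\in\Z^d}u(T,\lambda_n)g_n+R\;\;\mbox{in}\;\;L^2(\R^d),\qquad\|R\|\le\eta\|u(0)\|.
\end{equation}

We can now state the main theorem.

\begin{theorem}\label{thm-main}
Let $d\ge1$, $\kappa\ge1$, $T>0$ and $N>0$. Let $\mu$ be a modulus and $A\in\mathcal A(\kappa,\mu)$.

\noindent(i) Every $\lambda$ satisfying \eqref{points} admits an identity with cost $3$ and error
\[
\eta=6\exp\big(-c\,\Phi_\mu(T,N)\big),\qquad c=c(d,\kappa,L)>0.
\]

\noindent(ii) For such $\lambda$, every solution satisfies $\|u(T,\lambda)\|_{\ell^2}\le C(d,\kappa,L)\big(N^{d/2}+T^{-d/4}\big)\|u(0)\|$.

\noindent(iii) If $A=I$ and \eqref{points} holds with $L<(\ln2)/\pi$, then $\lambda$ admits an identity with
\[
M=(2-e^{\pi L})^{-1},\qquad \eta=C(d)M\big(1+(TN^2)^{-\frac d4}\big)e^{-\pi^2TN^2}.
\]
The functions $g_n$ do not depend on $T$, and one may take $g_n=f_{N,n}$ when $L=0$.

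\noindent(iv) There is a sequence $\lambda$, depending on $A$, $T$ and $N$, with $\sup_n|\lambda_n-n/N|\le\sqrt d\,TN$, which admits an identity with cost $8$ and error $Ce^{-cTN^2}$. Here $C,c>0$ depend only on $d$ and $\kappa$.
\end{theorem}

The exponent in (i) is optimal in the following sense.

\begin{theorem}\label{thm-sharp}
Let $d\ge2$ and $\kappa>1$. There is $C=C(\kappa)$ such that the following statements hold for every modulus $\mu$ and every $T>0$.

\noindent(i) For each $N>0$ there are a smooth $A\in\mathcal A(\kappa,\mu)$ and a solution $u$ of \eqref{eq} with
\[
u(T,n/N)=0\;\;\mbox{for all}\;\;n\in\Z^d,\qquad\|u(T)\|\ge e^{-C\Phi_\mu(T,N)}\|u(0)\|>0 .
\]

\noindent(ii) There is a single $A\in\mathcal A(\kappa,\mu)$ such that, for all integers $N\ge1$, any identity of finite cost on $\{n/N\}_{n\in\Z^d}$ has error $\eta\ge e^{-C\Phi_\mu(T,N)}$.
\end{theorem}

Some comments on these theorems follow.
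\begin{itemize}
\item[(a1)] Theorem \ref{thm-main} improves Theorem \ref{thm-old} already for $A=I$. Part (iii) replaces $e^{-TN^2}$ in \eqref{old1} by $e^{-\pi^2TN^2}$. Parts (i) and (iii) show that the term $\varepsilon$ in \eqref{old2} disappears once $f_{N,n}$ is replaced by suitable $g_n$. In (i), $L$ need not be small, so any set which meets all balls of radius $L/N$ can be used.

\item[(a2)] If $A$ does not depend on $t$, part (i) gives the error $6e^{-cTN^2}$. In general, for fixed $T$ and $N\to\infty$, Lemma \ref{lem-Phi} gives
\[
\begin{array}{l|c|c|c}
\mbox{dependence of $A$ on $t$}&\mbox{Lipschitz}&\mbox{$\alpha$-H\"older, }0<\alpha<1&\mbox{measurable}\\ \hline
\mbox{order of }\Phi_\mu(T,N)&N^2&N^{4\alpha/(1+\alpha)}&\ln N
\end{array}
\]
By Theorem \ref{thm-sharp} and the same lemma, when $d\ge2$ and $\kappa>1$, an error $Ce^{-cN^2}$ on the lattice is attainable throughout $\mathcal A(\kappa,\mu)$ if and only if $\mu(r)/r$ is bounded.

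\item[(a3)] In Theorem \ref{thm-sharp}(i), the solutions $u$ and $-u$ have the same samples, so the lower bound applies to nonlinear recovery as well. The constant $\pi^2$ in Theorem \ref{thm-main}(iii) cannot be increased when $L=0$. Indeed, if $\hat\chi\in C_0^\infty(B_\varepsilon(0))$, then $f=\chi\sin(\pi Nx_1)$ vanishes on the lattice, and $f=e^{T\Delta}u_0$ with $\|f\|\ge e^{-T(\pi N+\varepsilon)^2}\|u_0\|$. The sequence in Theorem \ref{thm-main}(iv) still has density $N^d$. Thus the loss in (a2) comes from the position of the points and not from their number.

\item[(a4)] The closest later work known to us is \cite{WZZ}. It uses functions like the above $f$ to show that the remainder in the observability inequality on the lattice cannot be dropped. It then removes that remainder for solutions of one sign, allowing time-independent potentials. Sampling in spectral subspaces of a fixed smooth elliptic operator is studied in \cite{Pes,GK}. Such a sampling theorem leads to a Gaussian error by splitting the spectrum, but this argument is unavailable when $A$ depends on $t$. The recent paper \cite{BJW} treats a different problem, in which the equation itself is discretized. We know of no earlier result giving the rates in (i) or (iv) for time-dependent $A$.

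\item[(a5)] The main step for (i) is Proposition \ref{prop-back}, a backward estimate over a time $N^{-2}$. It holds for every modulus, although backward uniqueness can fail for H\"older coefficients \cite{Mil}. Its proof uses two known ideas: averaging the coefficients over a time scale tied to the frequency \cite{CDS,DP}, and monotone indefinite quadratic forms, as in the cone condition of \cite{MS}. Part (iii) is the elementary part of the theorem and rests on the argument of Duffin and Eachus \cite{DE} (see also \cite{Bai}). Part (iv) combines volume contraction \cite[Chapter V]{Tem} with sparsification \cite{BSS}; the passage from uniform approximation to sampling follows \cite{Tml}. The examples for Theorem \ref{thm-sharp} move a solution from one Fourier mode to another, an idea of Pli\'s and Miller \cite{Pli,Mil} (see also \cite{KLP}).

\item[(a6)] The functions $g_n$ in (i) and (iv) depend on $A$, $T$, $N$ and $\lambda$; they are given by \eqref{formula}. We do not determine the best constant $c$, nor whether (i) is optimal for non-Lipschitz moduli when $d=1$.
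\end{itemize}

Theorem \ref{thm-main} is proved in Section 2 and Theorem \ref{thm-sharp} in Section 3. Section 4 contains an application to feedback control, and Section 5 is the Appendix.

\section{Proof of the main theorem}

Below, $C$ and $c$ are positive constants which may change from line to line.

\subsection{Some estimates on sampled values}

We use the interior estimate of Nash and Moser \cite{Nash,Moser} in the following form. There are $\beta\in(0,1)$ and $C$, depending only on $d$ and $\kappa$, such that any weak solution $u$ of the equation in \eqref{eq} on $(T-r^2,T]\times B_{2r}(y)$ satisfies, for distinct $x,x'\in B_r(y)$,
\begin{equation}\label{NM}
|u(T,x)|+\frac{r^\beta|u(T,x)-u(T,x')|}{|x-x'|^\beta}\le Cm_r(y),\qquad m_r(y)^2:=r^{-d-2}\int_{T-r^2}^T\int_{B_{2r}(y)}u^2 .
\end{equation}
The next lemma contains Theorem \ref{thm-main}(ii). It also reduces (i) to an estimate of $u$ shortly before the time $T$.

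\begin{lemma}\label{lem-sample}
There is $C_1=C_1(d,\kappa,L)$ such that, if $u$ solves \eqref{eq}, $\lambda$ satisfies \eqref{points} and $0<\varepsilon\le\sqrt T$, then
\begin{align}
\|u(T,\lambda)\|_{\ell^2}&\le C_1\big(N^{\frac d2}+T^{-\frac d4}\big)\|u(0)\|,\label{s1}\\
\Big\|\Big\{\sup_{B_\varepsilon(\lambda_n)}|u(T,\cdot)-u(T,\lambda_n)|\Big\}_n\Big\|_{\ell^2}&\le C_1\big(\varepsilon/\sqrt T\big)^\beta\big(N^{\frac d2}+T^{-\frac d4}\big)\|u(0)\|.\label{s2}
\end{align}
Moreover, when $(L+\sqrt d)/N\le r\le\sqrt T$,
\begin{equation}\label{s3}
\|u(T)\|\le N^{-d/2}\|u(T,\lambda)\|_{\ell^2}+C_1(Nr)^{-\beta}\|u(T-r^2)\|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{points}, each point lies in at most $C(1+Nr)^d$ of the balls $B_{2r}(\lambda_n)$. For $r=\sqrt T$ this gives $\sum_nm_r(\lambda_n)^2\le C(N^d+T^{-d/2})\|u(0)\|^2$. Thus \eqref{s1} and \eqref{s2} follow from \eqref{NM}.

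Now let $r$ be as in \eqref{s3}. Let $f$ be the function equal to $u(T,\lambda_n)$ on the cube $N^{-1}(n+[-\frac12,\frac12)^d)$. For $y$ in this cube we have $|y-\lambda_n|<(L+\sqrt d)/N\le r$, so \eqref{NM} yields
\[
|u(T,y)-f(y)|\le C(Nr)^{-\beta}m_r(y).
\]
Fubini's theorem and the decay of the $L^2$ norm give $\|m_r\|\le C\|u(T-r^2)\|$. Since $\|f\|=N^{-d/2}\|u(T,\lambda)\|_{\ell^2}$, we obtain \eqref{s3}.
\end{proof}

The standard Tikhonov regularization turns an observability inequality into an identity.

\begin{lemma}\label{lem-id}
Let $\lambda$ satisfy \eqref{points} for some $L$. Suppose that, for some $M_0,\delta>0$, all solutions of \eqref{eq} satisfy
\begin{equation}\label{ineq}
\|u(T)\|\le M_0N^{-d/2}\|u(T,\lambda)\|_{\ell^2}+\delta\|u(0)\|.
\end{equation}
Then $\lambda$ admits an identity with cost $M_0+1$ and error $(M_0+1)\delta$.
\end{lemma}

\begin{proof}
Define $\mathcal Uu(0):=u(T)$ and $\mathcal Su(0):=N^{-d/2}u(T,\lambda)$. The operator $\mathcal S:L^2\to\ell^2$ is bounded by \eqref{s1}. Put $\mathcal D:=\mathcal S^*\mathcal S+\delta^2$. From \eqref{ineq} we get $\|\mathcal Uf\|\le(M_0+1)\|\mathcal D^{1/2}f\|$. Hence
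\[
\|\mathcal U\mathcal D^{-1/2}\|\le M_0+1,\qquad\|\mathcal D^{-1/2}\mathcal S^*\|\le1,\qquad\|\mathcal D^{-1/2}\|\le\delta^{-1}.
\]
With $\{e_n\}$ the standard basis of $\ell^2$, set
\begin{equation}\label{formula}
\mathcal G:=\mathcal U\mathcal D^{-1}\mathcal S^*,\qquad g_n:=N^{-d/2}\mathcal Ge_n .
\end{equation}
Then $\|\mathcal G\|\le M_0+1$, which gives \eqref{cost}. The operator $\mathcal U-\mathcal G\mathcal S=\delta^2\mathcal U\mathcal D^{-1}$ has norm at most $(M_0+1)\delta$, which gives \eqref{identity}.
\end{proof}

\subsection{A backward estimate over a short time}

The following proposition allows us to absorb the last term of \eqref{s3}.

\begin{proposition}\label{prop-back}
Let $K:=3\kappa^4$. There is $C_2=C_2(\kappa)$ such that, whenever $A\in\mathcal A(\kappa,\mu)$ and $TN^2\ge1$, each solution of \eqref{eq} satisfies
\begin{equation}\label{back}
\|u(T-N^{-2})\|\le C_2\Big(\|u(T)\|+e^{-\Phi_\mu(T,N)/K}\|u(0)\|\Big).
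\end{equation}
\end{proposition}

\begin{proof}
With $\rho$ as in \eqref{Phi}, define for $t\in[0,T]$
\[
r(t):=\rho(K(T-t)),\qquad\omega(t):=\frac1{\psi(r(t))},\qquad\phi(t):=\int_0^t\omega(s)\dd s .
\]
Then
\begin{equation}\label{weight}
r'=-K\mu(r),\qquad\omega\le N^2,\qquad\phi(T)=\Phi_\mu(KT,N)/K\ge\Phi_\mu(T,N)/K.
\end{equation}
The function $v:=e^{\phi}u$ solves $v'=\dv(A\nabla v)+\omega v$ in $L^2(0,T;H^{-1})$. The argument has four steps.

\vskip5pt
\noindent\textit{Step 1. An averaged coefficient.}

Set
\[
G(t,x):=\mu(r(t))\int_t^{t+r(t)}A(s,x)\dd s .
\]
Since $\omega G$ is the mean of $A$ over $[t,t+r(t)]$, we have
\begin{equation}\label{G1}
\kappa^{-1}I\le\omega G\le\kappa I,\qquad|A-\omega G|\le\kappa\mu(r).
\end{equation}
The function $G$ is Lipschitz in $t$, uniformly in $x$. For each $x$ and a.e.\ $t$,
\[
\partial_tG=(\mu\circ r)'\int_t^{t+r}A\dd s+\mu(r)\big(A(t+r,x)-A(t,x)\big)+\mu(r)\,r'A(t+r,x).
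\]
The first term is nonpositive, because $\mu\circ r$ is nonincreasing. By \eqref{class} and \eqref{weight},
\begin{equation}\label{G2}
\partial_tG\le(\kappa-K/\kappa)\mu(r)^2I\le-2\kappa^3\mu(r)^2I.
\end{equation}

\vskip5pt
\noindent\textit{Step 2. An auxiliary energy.}

Let $w(t)\in H^1(\R^d)$ be the solution of
\begin{equation}\label{w}
w-\dv(G\nabla w)=v,
\end{equation}
and put $E(t):=\langle v(t),w(t)\rangle$. Testing \eqref{w} with $w$ gives $E=\|w\|^2+\langle G\nabla w,\nabla w\rangle$, and hence $\|w\|\le\|v\|$. With \eqref{G1}, it follows that
\begin{equation}\label{Ebound}
0\le E\le\|v\|^2,\qquad\|\nabla w\|^2\le\kappa\omega\|v\|^2 .
\end{equation}
By Dirichlet's principle,
\begin{equation}\label{Dir}
E(t)=\max_{f\in H^1}\Big(2\langle v(t),f\rangle-\|f\|^2-\langle G(t)\nabla f,\nabla f\rangle\Big),
\end{equation}
and the maximum is attained at $w(t)$. The maximizers are bounded in $H^1$ for $t\in[0,T]$. Thus $|E(t)-E(s)|$ is at most a constant times $\|v(t)-v(s)\|_{H^{-1}}+|t-s|$, and $E$ is absolutely continuous. For $h>0$, we take $f=w(t)$ in \eqref{Dir} at the time $t+h$ and use \eqref{G2} to get
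\[
E(t+h)-E(t)\ge2\langle v(t+h)-v(t),w(t)\rangle+2\kappa^3\|\nabla w(t)\|^2\int_t^{t+h}\mu(r(s))^2\dd s .
\]
Consequently, for a.e.\ $t$,
\begin{equation}\label{Eprime}
E'\ge2\langle v',w\rangle+2\kappa^3\mu(r)^2\|\nabla w\|^2 .
\end{equation}

\vskip5pt
\noindent\textit{Step 3. With $J:=\|v\|^2-2E$ and $z:=v-2w$, we show that for a.e.\ $t$,}
\begin{equation}\label{mono}
J'\le-\kappa^{-1}\|\nabla z\|^2 .
\end{equation}
Testing \eqref{w} with $z$ gives $2\langle G\nabla w,\nabla z\rangle=2\langle v-w,z\rangle=\langle v,z\rangle+\|z\|^2$. Since $v=z+2w$, we find
\begin{align*}
\langle v',z\rangle&=-\langle A\nabla v,\nabla z\rangle+\omega\langle v,z\rangle\\
&=-\langle A\nabla z,\nabla z\rangle-\omega\|z\|^2-2\langle(A-\omega G)\nabla w,\nabla z\rangle .
\end{align*}
Combining this with \eqref{Eprime} and \eqref{G1}, we obtain
\begin{align*}
\tfrac12J'&\le\langle v',z\rangle-2\kappa^3\mu(r)^2\|\nabla w\|^2\\
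&\le-\kappa^{-1}\|\nabla z\|^2+2\kappa\mu(r)\|\nabla w\|\|\nabla z\|-2\kappa^3\mu(r)^2\|\nabla w\|^2\le-\frac1{2\kappa}\|\nabla z\|^2 .
\end{align*}

\vskip5pt
\noindent\textit{Step 4. Integration backward from $T$.}

From $v=z+2w$, \eqref{mono} and \eqref{Ebound},
\[
\frac{\mathrm d}{\mathrm dt}\|v\|^2\ge-2\kappa\|\nabla v\|^2\ge-4\kappa\|\nabla z\|^2-16\kappa\|\nabla w\|^2\ge4\kappa^2J'-16\kappa^2\omega\|v\|^2 .
\]
We have $|J|\le\|v\|^2$ by \eqref{Ebound}, and $J(t)\le J(0)\le\|u(0)\|^2$ by \eqref{mono}. Therefore $W:=\|v\|^2+4\kappa^2(\|u(0)\|^2-J)$ satisfies
\[
W\ge\|v\|^2,\qquad W'\ge-16\kappa^2\omega W,\qquad W(T)\le5\kappa^2\big(\|v(T)\|^2+\|u(0)\|^2\big).
\]
Let $t_0:=T-N^{-2}$. Then $\phi(T)-\phi(t_0)\le1$ by \eqref{weight}, and Gronwall's inequality gives
\[
\|u(t_0)\|^2\le e^{-2\phi(t_0)}W(t_0)\le5\kappa^2e^{16\kappa^2+2}\big(\|u(T)\|^2+e^{-2\phi(T)}\|u(0)\|^2\big).
\]
The lower bound for $\phi(T)$ in \eqref{weight} now yields \eqref{back}.
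\end{proof}

\subsection{Local approximation by finite dimensional spaces}

The two lemmas of this subsection are needed for Theorem \ref{thm-main}(iv). Only the first condition in \eqref{class} is used.

\begin{lemma}\label{lem-approx}
There are $C,c,D_0>0$, depending only on $d$ and $\kappa$, with the following property. Let $Q$ be a cube of side $D\ge D_0$, let $Q^*$ be the concentric open cube of side $3D$, and let $m\ge1$ be an integer. Then there is a space $V\subset C(\overline Q)$, containing the constants and of dimension at most $m$, such that each solution of \eqref{eq} satisfies
\[
\min_{f\in V}\|u(1)-f\|^2_{C(\overline Q)}\le C\big(e^{-cD^2}+e^{-cm^{2/d}D^{-2}}\big)\Big(\|u(0)\|^2_{L^2(Q^*)}+\int_0^1\|u(t)\|_{L^2(Q^*)}^2\dd t\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal V(t)$ be the solution operator, from time $0$ to time $t$, of the equation in $Q^*$ with zero Dirichlet condition. It is a contraction on $L^2(Q^*)$. Put $u_0:=u(0)|_{Q^*}$.

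\vskip5pt
\noindent\textit{Step 1. Comparison with the Dirichlet problem.}

The function $h(t):=u(t)-\mathcal V(t)u_0$ solves the equation in $Q^*$, and $h(0)=0$. Let $\gamma:=D/(8\kappa)$ and $\zeta(x):=e^{\gamma\dist(x,\partial Q^*)}-1$. Then $\zeta=0$ on $\partial Q^*$ and $|\nabla\zeta|\le\gamma(\zeta+1)$. Testing the equation with $\zeta^2h$ gives
\[
\frac{\mathrm d}{\mathrm dt}\int_{Q^*}\zeta^2h^2\le2\kappa\int_{Q^*}|\nabla\zeta|^2h^2\le4\kappa\gamma^2\int_{Q^*}(\zeta^2+1)h^2 .
\]
Hence $\int_{Q^*}\zeta^2h(t)^2\le4\kappa\gamma^2e^{4\kappa\gamma^2}\int_0^1\int_{Q^*}h^2$ for $t\le1$. If $D_0$ is large, then $\zeta^2\ge e^{\gamma D}$ at all points within distance $2$ of $Q$. Also $4\kappa\gamma^2-\gamma D=-D^2/(16\kappa)$. So \eqref{NM} with $r=1$ gives
\begin{equation}\label{loc}
\|h(1)\|_{C(\overline Q)}^2\le Ce^{-cD^2}\int_0^1\!\!\int_{Q^*}h^2\le Ce^{-cD^2}\Big(\|u_0\|_{L^2(Q^*)}^2+\int_0^1\!\!\int_{Q^*}u^2\Big).
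\end{equation}

\vskip5pt
\noindent\textit{Step 2. Contraction of volumes.}

Take orthonormal $f_1,\dots,f_m\in L^2(Q^*)$, and let $\Gamma(t)$ be the Gram determinant of the functions $\mathcal V(t)f_i$. It is absolutely continuous, and once it vanishes it stays zero. For a.e.\ $t$ with $\Gamma(t)>0$, Jacobi's formula gives
\[
\Gamma'=-2\Gamma\sum_{i=1}^m\int_{Q^*}A\nabla\varphi_i\cdot\nabla\varphi_i ,
\]
where $\{\varphi_i\}\subset H^1_0(Q^*)$ is an $L^2$-orthonormal basis of the span of the $\mathcal V(t)f_i$. The $i$-th Dirichlet eigenvalue of $-\Delta$ in $Q^*$ is at least $i^{2/d}D^{-2}$. By Ky Fan's minimum principle, the sum above is therefore at least $m^{1+2/d}/(3\kappa D^2)$. Thus
\[
\Gamma(1/2)\le\sigma^{2m},\qquad\mbox{where}\quad\sigma:=\exp\big(-m^{2/d}/(6\kappa D^2)\big).
\]
It follows that the spectral subspace $F$ of $\mathcal V(1/2)^*\mathcal V(1/2)$ for the interval $(\sigma^2,\infty)$ has dimension less than $m$. Indeed, $m$ orthonormal vectors in $F$ would give $\Gamma(1/2)>\sigma^{2m}$.

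Let $\Pi$ be the orthogonal projection onto $F$. Then $\mathcal V(1/2)(1-\Pi)$ has norm at most $\sigma$. By \eqref{NM} with $r^2=1/2$,
\[
\|\mathcal V(1)u_0-\mathcal V(1)\Pi u_0\|_{C(\overline Q)}\le C\sigma\|u_0\|_{L^2(Q^*)} .
\]
Let $V$ be spanned by the constants and the restrictions to $\overline Q$ of the functions in $\mathcal V(1)F$. The last estimate and \eqref{loc} prove the lemma.
\end{proof}

\begin{lemma}\label{lem-bss}
Let $Q$ be a cube, and let $V\subset C(\overline Q)$ contain the constants and have dimension at most $m$. There is a list of at most $22m$ points $x_j\in\overline Q$, with repetitions allowed, such that
\[
\|f\|_{L^2(Q)}^2\le\frac{|Q|}m\sum_jf(x_j)^2\quad\mbox{for all }f\in V.
\]
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 3.1]{BSS}. If finitely many vectors $v_i\in\R^p$ satisfy $\sum_iv_i\otimes v_i=I$, then there are $s_i\ge0$, at most $4p$ of them nonzero, with $I\le\sum_is_iv_i\otimes v_i\le9I$.

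Since $V$ has finite dimension, a suitable multiple of a fine Riemann sum of $f^2$ lies between $\|f\|_{L^2(Q)}^2$ and $2\|f\|_{L^2(Q)}^2$ for all $f\in V$. We equip $V$ with this quadratic form and apply the quoted theorem to its weighted point evaluations. This gives at most $4m$ points $y_i$ and weights $w_i>0$ with
\[
\|f\|_{L^2(Q)}^2\le\sum_iw_if(y_i)^2\le18\|f\|_{L^2(Q)}^2\quad\mbox{for all }f\in V.
\]
The choice $f=1$ shows that $\sum_iw_i\le18|Q|$. Listing each $y_i$ exactly $\lceil mw_i/|Q|\rceil$ times produces at most $4m+18m$ points with the required property.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

\begin{proof}[Proof of Theorem \ref{thm-main}]
(i) Choose $b=b(d,\kappa,L)\ge L+\sqrt d$ with $C_1C_2b^{-\beta}\le1/2$, and let $c:=1/(Kb^4)$.

Suppose first that $TN^2\ge b^2$. We apply \eqref{s3} with $r=b/N$, and then Proposition \ref{prop-back} with $N/b$ in place of $N$. Since $\Phi_\mu(T,N/b)\ge b^{-4}\Phi_\mu(T,N)$ by Lemma \ref{lem-Phi}(i), this gives
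\[
\|u(T)\|\le N^{-d/2}\|u(T,\lambda)\|_{\ell^2}+\tfrac12\|u(T)\|+\tfrac12e^{-c\Phi_\mu(T,N)}\|u(0)\|.
\]
If instead $TN^2<b^2$, then $c\,\Phi_\mu(T,N)\le cb^2\le1/3$, and so $\|u(T)\|\le\|u(0)\|\le2e^{-c\Phi_\mu(T,N)}\|u(0)\|$. In both cases \eqref{ineq} holds with $M_0=2$ and $\delta=2e^{-c\Phi_\mu(T,N)}$. Lemma \ref{lem-id} gives (i).

\vskip5pt
(ii) This is \eqref{s1}.

\vskip5pt
(iii) Let $\mathscr B\subset\mathscr P_N$ consist of the functions whose Fourier transform vanishes for $|\xi|>\pi N$. For $f\in\mathscr B$ put $|\nabla^kf|^2:=\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}f|^2$. As $f$ is entire, Taylor's formula and the Cauchy--Schwarz inequality give
\[
|f(\lambda_n)-f(n/N)|\le\sum_{k\ge1}\frac{(L/N)^k}{k!}|\nabla^kf(n/N)| .
\]
Applying \eqref{shannon} to the derivatives of $f$, we get
\[
N^{-d}\sum_n|\nabla^kf(n/N)|^2=\|\nabla^kf\|^2\le(\pi N)^{2k}\|f\|^2 .
\]
By Minkowski's inequality, $N^{-d/2}\|\{f(\lambda_n)-f(n/N)\}_n\|_{\ell^2}\le(e^{\pi L}-1)\|f\|$. Hence
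\[
(2-e^{\pi L})\|f\|\le N^{-d/2}\|f(\lambda)\|_{\ell^2}\le e^{\pi L}\|f\|\quad\mbox{for all }f\in\mathscr B .
\]
So the map $f\mapsto f(\lambda)$ on $\mathscr B$ has a linear left inverse $\mathcal G:\ell^2\to L^2$ of norm at most $MN^{-d/2}$. Put $g_n:=\mathcal Ge_n$. When $L=0$, \eqref{shannon} allows the choice $g_n=f_{N,n}$.

Let $h$ be the solution of the heat equation whose initial value is the projection of $u(0)$ onto $\mathscr B^\perp$. Then $u(T)-h(T)\in\mathscr B$, so the remainder in \eqref{identity} is $R=h(T)-\mathcal Gh(T,\lambda)$. Moreover $\|h(t)\|\le e^{-\pi^2N^2t}\|u(0)\|$. Let $\tau:=\min\{T,N^{-2}\}$. We apply \eqref{s1}, with $\kappa=L=1$, on the time interval $[T-\tau,T]$ and obtain
\begin{align*}
N^{-d/2}\|h(T,\lambda)\|_{\ell^2}&\le C(d)\big(1+(\tau N^2)^{-\frac d4}\big)e^{-\pi^2N^2(T-\tau)}\|u(0)\|\\
&\le C(d)\big(1+(TN^2)^{-\frac d4}\big)e^{-\pi^2TN^2}\|u(0)\|.
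\end{align*}
Since $M\ge1$, the stated bound for $R$ follows.

\vskip5pt
(iv) The substitution $u(Tt,\sqrt Tx)$ preserves the ellipticity constant and replaces $(T,N)$ by $(1,\sqrt TN)$. So we may assume that $T=1$. By Lemma \ref{lem-id}, it suffices to find $\lambda$ with $\sup_n|\lambda_n-n/N|\le\sqrt dN$ for which \eqref{ineq} holds with $M_0=7$ and $\delta=Ce^{-cN^2}$. For $N$ below any fixed $N_0(d,\kappa)$, this is true with $\lambda_n=n/N$ and a large $C$. Thus let $N$ be large.

Put $k:=\lfloor N^2\rfloor$, $D:=k/N\in[N/2,N]$ and $m:=\lfloor k^d/22\rfloor\ge k^d/44$. Then $m^{2/d}D^{-2}\ge cN^2$ and $D^d/m\le49N^{-d}$. Each of the cubes $Q=D(j+[0,1)^d)$, $j\in\Z^d$, contains exactly $k^d$ points $n/N$.

For each $Q$, take the space $V$ of Lemma \ref{lem-approx} and the list of Lemma \ref{lem-bss}. Add arbitrary points of $Q$ until the list has $k^d$ entries, and label the entries as $\lambda_n$ with $n/N\in Q$. Then $|\lambda_n-n/N|\le\sqrt dN$, and
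\begin{equation}\label{disc}
\|f\|_{L^2(Q)}\le7N^{-d/2}\Big(\sum_{n/N\in Q}f(\lambda_n)^2\Big)^{1/2}\quad\mbox{for all }f\in V.
\end{equation}
Given a solution $u$, let $\delta_Q$ be the distance from $u(1)$ to $V$ in $C(\overline Q)$. Using \eqref{disc} for a best approximation, we find
\[
\|u(1)\|_{L^2(Q)}\le7N^{-d/2}\Big(\sum_{n/N\in Q}u(1,\lambda_n)^2\Big)^{1/2}+8D^{d/2}\delta_Q .
\]
Each point lies in at most $3^d$ of the cubes $Q^*$, so Lemma \ref{lem-approx} gives $\sum_Q\delta_Q^2\le Ce^{-cN^2}\|u(0)\|^2$. We take the $\ell^2$ norm over all $Q$ and absorb $D^{d/2}$ into the exponential. This is the required inequality.
\end{proof}

\section{Optimality of the exponent}

In this section we prove Theorem \ref{thm-sharp}. We first move a solution from one Fourier mode to a slightly higher one.

\begin{lemma}\label{lem-block}
There is an absolute constant $C_0$ with the following property. Let $k_1,k_2,\tau>0$ satisfy $k_2^2-k_1^2=1/\tau$ and $k_2^2\le2k_1^2$. Then there is a symmetric matrix function $A$ on $[0,\tau]\times\R^2$, smooth with bounded derivatives and equal to $I$ for $t$ near $0$ and near $\tau$, such that
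\begin{equation}\label{blockA}
|A-I|+\tau|\partial_tA|\le C_0/(\tau k_2^2).
\end{equation}
Moreover, $\partial_tU=\dv(A\nabla U)$ has a smooth solution
\[
U=a(t)\big(\cos\theta(t)\sin k_1x_1+\sin\theta(t)\sin k_2x_2\big),
\]
where $\theta=0$ near $t=0$, $\theta=\pi/2$ near $t=\tau$, $a>0$ and $a'\ge-k_2^2a$.
\end{lemma}

\begin{proof}
Write $s_i:=\sin k_ix_i$ and $c_i:=\cos k_ix_i$, and let
\[
B:=\begin{pmatrix}\frac{k_2}{k_1}s_1s_2&2c_1c_2\\ 2c_1c_2&\frac{k_1}{k_2}s_1s_2\end{pmatrix}.
\]
Then $B\nabla s_1=(k_2s_1c_1s_2,\,2k_1c_1^2c_2)$, whence $\dv(B\nabla s_1)=-k_1k_2s_2$. By symmetry, $\dv(B\nabla s_2)=-k_1k_2s_1$. To a symmetric $2\times2$ matrix $P(t)$ we associate
\[
A:=\diag\big(P_{11}/k_1^2,\,P_{22}/k_2^2\big)+\frac{P_{12}}{k_1k_2}B .
\]
By the two identities for $B$, the function $p_1(t)s_1+p_2(t)s_2$ is a solution whenever $p'=-Pp$.

Fix once and for all a smooth $\Theta:[0,1]\to[0,\pi/2]$ equal to $0$ near $0$ and to $\pi/2$ near $1$. Put $\theta(t):=\Theta(t/\tau)$, $\nu:=(\cos\theta,\sin\theta)$, $\nu^\perp:=(-\sin\theta,\cos\theta)$ and
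\[
P:=k_1^2I+\tau^{-1}\big(\sin^2\theta\;\nu\otimes\nu+\cos^2\theta\;\nu^\perp\otimes\nu^\perp\big)-\theta'\big(\nu\otimes\nu^\perp+\nu^\perp\otimes\nu\big).
\]
Then $P\nu=(k_1^2+\tau^{-1}\sin^2\theta)\nu-\nu'$. So $p=a\nu$ solves $p'=-Pp$ if
\[
a'=-(k_1^2+\tau^{-1}\sin^2\theta)a,\qquad a(0)=1,
\]
and this $a$ satisfies $a'\ge-k_2^2a$. Finally, $P-\diag(k_1^2,k_2^2)=\tau^{-1}P_0(t/\tau)$, where $P_0$ is smooth, depends only on $\Theta$, and vanishes near $0$ and $1$. Since $k_1^2\le k_2^2\le2k_1^2$, the assertions on $A$ follow.
\end{proof}

Next we join such steps, as quickly as the modulus permits.

\begin{proposition}\label{prop-chain}
Let $d\ge2$ and $\kappa>1$. There is $C_3=C_3(\kappa)$ such that, for any modulus $\mu$ and any $T,N>0$, one can find $A\in\mathcal A(\kappa,\mu)$ and a solution $U$ of $\partial_tU=\dv(A\nabla U)$ on $[0,T]\times\R^d$ with the following properties. Both are smooth and bounded, with bounded derivatives, and $A=I$ for $t$ near $T$. For each $t$, $U(t)$ has the form $p_1\sin k_1x_1+p_2\sin k_2x_2$ with $k_1,k_2>0$. The amplitude $a(t):=(p_1^2+p_2^2)^{1/2}$ satisfies
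\begin{equation}\label{amp}
U(T,x)=a(T)\sin\pi Nx_2,\qquad a(T)\ge e^{-C_3\Phi_\mu(T,N)}a(0)>0 .
\end{equation}
\end{proposition}

\begin{proof}
It is enough to treat $d=2$; for $d>2$ we add an identity block to $A$. Choose $b\ge1$ with $\delta:=C_0/(\pi^2b)\le\min\{1/2,1-1/\kappa\}$. Let $\rho$ be as in \eqref{Phi}. Starting from $r_0:=\rho(0)$, define
\[
\epsilon_j:=\frac{\mu(r_j)}{\pi^2b}\le\frac12,\qquad\psi(r_{j+1}):=\frac{\psi(r_j)}{1-\epsilon_j},\qquad\xi_j:=\frac{\pi}{\sqrt{\psi(r_j)}},\qquad\tau_j:=br_j .
\]
Then $\xi_0=\pi N$, $\xi_j^2-\xi_{j+1}^2=\epsilon_j\xi_j^2=1/\tau_j$ and $\xi_j^2\le2\xi_{j+1}^2$. The numbers $\tau_j$ increase, so $t_j:=\sum_{i<j}\tau_i$ tends to infinity.

\vskip5pt
\noindent\textit{Step 1. Construction of $A$ and $U$.}

On $I_j:=[T-t_{j+1},T-t_j]$ we use Lemma \ref{lem-block} with $(k_1,k_2,\tau)=(\xi_{j+1},\xi_j,\tau_j)$, interchanging the two coordinates when $j$ is odd. The final mode on $I_{j+1}$ is then the initial mode on $I_j$, and $A=I$ near the common endpoint. After multiplication by positive constants, the solutions join to a smooth solution $U$. We put $A=I$ for $t\ge T$ and restrict to $t\ge0$. Only finitely many intervals are used.

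On $I_j$, \eqref{blockA} gives
\[
|A-I|+\tau_j|\partial_tA|\le C_0\epsilon_j\le\delta\mu(\tau_j)\le\delta .
\]
This implies the first condition in \eqref{class}. For distinct $t,s\in I_j$, since $\mu(r)/r$ is nonincreasing,
\[
|A(t,x)-A(s,x)|\le\delta\mu(\tau_j)|t-s|/\tau_j\le\delta\mu(|t-s|).
\]
For other pairs $t,s$, we pass through endpoints lying between them, where $A=I$, and get the bound $2\delta\mu(|t-s|)$. Thus $A\in\mathcal A(\kappa,\mu)$.

\vskip5pt
\noindent\textit{Step 2. Decay of the amplitude.}

By \eqref{psi}, $(r_{j+1}/r_j)^2\ge(1-\epsilon_j)^{-1}\ge e^{\epsilon_j}$. Let $b_1:=2\pi^2b^2$. As $r/\mu(r)$ is nondecreasing,
\[
\int_{r_j}^{r_{j+1}}\frac{\mathrm dr}{\mu(r)}\ge\frac{r_j}{\mu(r_j)}\ln\frac{r_{j+1}}{r_j}\ge\frac{r_j\epsilon_j}{2\mu(r_j)}=\frac{\tau_j}{b_1}.
\]
Summing over $j$ and comparing with $\int_{r_0}^{\rho(s)}\mathrm dr/\mu(r)=s$, we get $r_{j+1}\ge\rho(t_{j+1}/b_1)$. Hence, for $T-s\in I_j$,
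\[
-\frac{a'}{a}(T-s)\le\xi_j^2\le\frac{2\pi^2}{\psi(r_{j+1})}\le\frac{2\pi^2}{\psi(\rho(s/b_1))}.
\]
Integration over $0\le s\le T$ gives $\ln(a(0)/a(T))\le2\pi^2b_1\Phi_\mu(T/b_1,N)$. This proves \eqref{amp} with $C_3:=2\pi^2b_1$.
\end{proof}

It remains to pass from $U$ to square integrable solutions.

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
Fix $N$, put $\lambda_n:=n/N$, and let $A_N$ and $U$ be given by Proposition \ref{prop-chain}. We prove the theorem with the constant $C_3+1$. The auxiliary constants below may depend on $N$, $T$, $A_N$ and $U$, but not on $m$ or $\varepsilon$.

\vskip5pt
\noindent\textit{Step 1. Localization.}

Take $\chi\in C_0^\infty(B_1(0))$ with $\|\chi\|=1$, and set $\chi_m(x):=m^{-d/2}\chi(x/m)$ for $m=1,2,\dots$. For each $m$, let $A$ be any element of $\mathcal A(\kappa,\mu)$ which equals $A_N$ for $x\in B_m(0)$. Let $u_m$ solve \eqref{eq} with $u_m(0)=\chi_mU(0)$. We claim that, as $m\to\infty$,
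\begin{equation}\label{limits}
\|u_m(0)\|\to a(0)/\sqrt2,\qquad\|u_m(T)\|\to a(T)/\sqrt2,\qquad\|u_m(T,\lambda)\|_{\ell^2}\to0 .
\end{equation}
Indeed,
\[
\partial_t(\chi_mU)-\dv\big(A\nabla(\chi_mU)\big)=-A_N\nabla U\cdot\nabla\chi_m-\dv(UA_N\nabla\chi_m).
\]
The right side is $O(1/m)$ in $L^2(0,T;H^{-1})$, so the energy estimate gives $\|u_m(T)-\chi_mU(T)\|\to0$. By the Riemann--Lebesgue lemma, $\|\chi_mU(t)\|^2\to a(t)^2/2$. This proves the first two limits.

For $0<\varepsilon<\min\{\sqrt T,1/(2N)\}$, let $\Omega$ be the disjoint union of the balls $B_\varepsilon(n/N)$, and let $v_\varepsilon$ be the volume of one of them. Averaging over these balls and using \eqref{s2}, we get
\[
\|u_m(T,\lambda)\|_{\ell^2}\le C\varepsilon^\beta+v_\varepsilon^{-1/2}\|u_m(T)\|_{L^2(\Omega)}.
\]
On $\Omega$ we have $|U(T)|\le C\varepsilon$, and $\|\chi_m\|_{L^2(\Omega)}^2\to N^dv_\varepsilon$ by periodicity. So the upper limit of the left side is at most $C(\varepsilon^\beta+\varepsilon)$. Letting $\varepsilon\to0$ completes the proof of \eqref{limits}.

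\vskip5pt
\noindent\textit{Step 2. Proof of (ii).}

Choose disjoint balls $B_m(x_{N,m})$ with centres in $\Z^d$, one for each pair of positive integers $(N,m)$. Put $A(t,x):=A_N(t,x-x_{N,m})$ on $B_m(x_{N,m})$, and $A:=I$ elsewhere. The conditions \eqref{class} are pointwise in $x$, so $A\in\mathcal A(\kappa,\mu)$.

Translation by $x_{N,m}$ preserves $\Z^d/N$. Hence, for each integer $N\ge1$, Step 1 provides solutions of this one equation which satisfy \eqref{limits}. Inserting them in \eqref{identity} and using \eqref{cost}, we obtain $\eta\ge a(T)/a(0)$. By \eqref{amp}, this proves (ii).

\vskip5pt
\noindent\textit{Step 3. For $A=A_N$, the map $\mathcal S:u(0)\mapsto u(T,\lambda)$ is onto $\ell^2$.}

It suffices to bound $\mathcal S^*$ from below. Choose $\tau\in(0,T)$ with $A=I$ for $T-\tau\le t\le T$. For nonzero $\zeta\in\ell^2$ we have $\mathcal S^*\zeta=y(T-\tau)$, where
\[
\partial_ty=\dv(\check A\nabla y),\qquad\check A(t,x):=A(T-\tau-t,x),\qquad y(0)=e^{\tau\Delta}\sum_n\zeta_n\delta_{n/N}.
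\]
The Fourier transform of $y(0)$ is a fixed multiple of $e^{-\tau|\xi|^2}\sum_n\zeta_ne^{-in\cdot\xi/N}$. By periodicity of this sum and Parseval's identity, $y(0)$ lies in every Sobolev space $H^s$, and
\[
\|y(0)\|\ge c\|\zeta\|_{\ell^2},\qquad\|\nabla y(0)\|\le C\|\zeta\|_{\ell^2}.
\]
Since $\check A$ is smooth with bounded derivatives, we may use the classical Dirichlet quotient \cite{BT}, $q:=\langle\check A\nabla y,\nabla y\rangle/\|y\|^2$. As long as $y\ne0$,
\[
(\ln\|y\|)'=-q,\qquad q'=\frac{\langle\partial_t\check A\,\nabla y,\nabla y\rangle-2\|\dv(\check A\nabla y)+qy\|^2}{\|y\|^2}\le Cq .
\]
The value $q(0)$ is bounded independently of $\zeta$, and hence so is $q(t)$. Therefore $y$ does not vanish on $[0,T-\tau]$, and $\|y(T-\tau)\|\ge c\|\zeta\|_{\ell^2}$.

\vskip5pt
\noindent\textit{Step 4. Proof of (i).}

Take $A=A_N$ in Step 1. By Step 3, the open mapping theorem and \eqref{limits}, there are solutions $\tilde u_m$ with $\tilde u_m(T,\lambda)=u_m(T,\lambda)$ and $\|\tilde u_m(0)\|\to0$. The solution $u:=u_m-\tilde u_m$ vanishes on the lattice at time $T$, and $\|u(T)\|/\|u(0)\|$ tends to $a(T)/a(0)$. By \eqref{amp}, this ratio exceeds $e^{-(C_3+1)\Phi_\mu(T,N)}$ for large $m$.
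\end{proof}

\section{Application to controllability}

By the duality argument of \cite[Section 4]{WWZ}, each identity in Theorem \ref{thm-main} produces a feedback control. Fix $0\le\tau<T$ and consider
\begin{equation}\label{control}
\left\{\begin{array}{ll}
\partial_ty=\dv(A\nabla y)&\mbox{in }\big((0,T)\setminus\{\tau\}\big)\times\R^d,\\
y(\tau)=y(\tau-)+\sum_nv_n\delta_{\lambda_n}&\mbox{in }\R^d,
\end{array}\right.
\end{equation}
with initial state $y_0\in L^2(\R^d)$ and control $v\in\ell^2$. When $\tau=0$, $y(\tau-)$ means $y_0$. The state $y(T)\in L^2(\R^d)$ is defined by transposition:
\begin{equation}\label{transp}
\langle y(T),u(0)\rangle=\langle y(\tau-),u(T-\tau)\rangle+\sum_nv_nu(T-\tau,\lambda_n)
\end{equation}
for all solutions $u$ of \eqref{eq} with the reversed coefficient $A(\max\{T-t,0\},x)$. This coefficient belongs to the same class as $A$, and the definition makes sense by \eqref{s1}.

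\begin{theorem}\label{thm-control}
Let $A\in\mathcal A(\kappa,\mu)$ and let $\lambda$ satisfy \eqref{points}. There is a linear map $\mathcal K:L^2(\R^d)\to\ell^2$ with $\|\mathcal K\|\le3N^{-d/2}$ such that, for every $y_0$, the solution of \eqref{control} with $v=\mathcal Ky(\tau-)$ satisfies
\[
\|y(T)\|\le6e^{-c\,\Phi_\mu(T-\tau,N)}\|y_0\|,\qquad c=c(d,\kappa,L)>0.
\]
\end{theorem}

\begin{proof}
Take $\{g_n\}$ from Theorem \ref{thm-main}(i), for the reversed coefficient and the time $T-\tau$. Set $\mathcal Kf:=\{-\langle f,g_n\rangle\}_n$. The bound for $\mathcal K$ is dual to \eqref{cost}. By \eqref{identity}, the right side of \eqref{transp} equals $\langle y(\tau-),R\rangle$. Since $\|y(\tau-)\|\le\|y_0\|$, the result follows on taking the supremum over $\|u(0)\|\le1$.
\end{proof}

\begin{remark}
Fix $T$ and $\tau$, and let $A$ be $\alpha$-H\"older in time. For small $\varepsilon$, Theorem \ref{thm-control} gives $\|y(T)\|\le\varepsilon\|y_0\|$ as soon as $N\ge C(\ln\frac1\varepsilon)^{(1+\alpha)/(4\alpha)}$. When $\tau=0$, $d\ge2$, $\kappa>1$ and $\lambda_n=n/N$, this order cannot be lowered over the class. To see this, take $u$ from Theorem \ref{thm-sharp}(i), reverse its coefficient in time, and put $y_0:=u(T)$. Then \eqref{transp} gives $\|y(T)\|\ge e^{-C\Phi_\mu(T,N)}\|y_0\|$ for every control.
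\end{remark}

\section{Appendix}

A modulus satisfies $0\le\mu(r')-\mu(r)\le(r'-r)\mu(r)/r$ for $r<r'$. It is thus locally Lipschitz and bounded, so $\rho$ in \eqref{Phi} is unique and exists for all $s\ge0$. The definition of a modulus also gives
\begin{equation}\label{psi}
b\,\psi(r)\le\psi(br)\le b^2\psi(r)\quad\mbox{for all }b\ge1,\ r>0.
\end{equation}

\begin{lemma}\label{lem-Phi}
Let $\mu$ be a modulus, $T>0$ and $\gamma>0$.

(i) For $N>0$ and $b\ge1$, we have $\Phi_\mu(T,N)\le TN^2$ and $\Phi_\mu(T,N/b)\ge b^{-4}\Phi_\mu(T,N)$.

(ii) If $\mu(r)\le\gamma r$ for all $r$, then $\Phi_\mu(T,N)\ge N^2(1-e^{-2\gamma T})/(2\gamma)$. If $\mu(r)/r$ is unbounded, then $\Phi_\mu(T,N)=o(N^2)$ as $N\to\infty$.

(iii) If $\mu(r)=\min\{\gamma r^\alpha,1\}$ with $0<\alpha<1$, then, as $N\to\infty$,
\[
\Phi_\mu(T,N)=\frac1{2\alpha}\gamma^{-\frac2{1+\alpha}}N^{\frac{4\alpha}{1+\alpha}}+O(1).
\]

(iv) If $\mu\equiv1$, then $\Phi_\mu(T,N)=\ln(1+TN^2)$.
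\end{lemma}

\begin{proof}
(i) The integrand in \eqref{Phi} is at most $N^2$, which gives the first bound. Let $\tilde\rho$ correspond to $N/b$. Then $\tilde\rho\ge\rho$, and $\tilde\rho(0)\le b^2\rho(0)$ by \eqref{psi}. Moreover,
\[
\big(\ln(\tilde\rho/\rho)\big)'=\mu(\tilde\rho)/\tilde\rho-\mu(\rho)/\rho\le0 .
\]
Hence $\tilde\rho\le b^2\rho$, and $\psi(\tilde\rho)\le b^4\psi(\rho)$ by \eqref{psi}.

(ii) If $\mu(r)\le\gamma r$, then $\rho(s)\le e^{\gamma s}\rho(0)$. So $\psi(\rho(s))\le e^{2\gamma s}N^{-2}$, and we integrate.

Now let $\mu(r)/r$ be unbounded, so that $r/\mu(r)\to0$ as $r\to0$. For fixed $s>0$,
\[
s=\int_{\rho(0)}^{\rho(s)}\frac{\mathrm dr}{\mu(r)}\le\frac{\rho(s)}{\mu(\rho(s))}\ln\frac{\rho(s)}{\rho(0)} .
\]
Since $\rho(0)\to0$ as $N\to\infty$, this forces $\rho(s)/\rho(0)\to\infty$. By \eqref{psi} and dominated convergence,
\[
N^{-2}\Phi_\mu(T,N)\le\int_0^T\frac{\rho(0)}{\rho(s)}\dd s\to0 .
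\]

(iii) A change of variable gives $\Phi_\mu(T,N)=\int_{\rho(0)}^{\rho(T)}r^{-1}\mu(r)^{-2}\dd r$. For large $N$ we have $\rho(0)=(\gamma N^2)^{-1/(1+\alpha)}$. The endpoint $\rho(T)$ stays in a compact subset of $(0,\infty)$, because $\rho(T)\le\rho(0)+T$, $\int_0^{\rho(T)}\mathrm dr/\mu(r)\ge T$, and $1/\mu$ is integrable near $0$. Thus the integral equals $\rho(0)^{-2\alpha}/(2\alpha\gamma^2)+O(1)$.

(iv) Here $\psi(\rho(s))=\rho(s)=N^{-2}+s$.
\end{proof}

A time-independent coefficient with ellipticity constant $\kappa$ satisfies \eqref{class} with $\mu(r)=\min\{r/T,1\}$. For this modulus, (ii) gives $\Phi_\mu(T,N)\ge TN^2/3$, which justifies the first statement in (a2).

\begin{thebibliography}{99}

\bibitem{Bai} B. A. Bailey, Sampling and recovery of multidimensional bandlimited functions via frames, arXiv:1009.2043.

\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, Arch. Rational Mech. Anal. 50 (1973), 10--25.

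\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012), 1704--1721.

\bibitem{BJW} Y. Bourroux, P. Jaming and Y. Wang, Approximate null-controllability of discrete heat equations with potentials on lattices, arXiv:2603.12765.

\bibitem{CDS} F. Colombini, E. De Giorgi and S. Spagnolo, Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps, Ann. Scuola Norm. Sup. Pisa 6 (1979), 511--559.

\bibitem{DP} D. Del Santo and M. Prizzi, Backward uniqueness for parabolic operators whose coefficients are non-Lipschitz continuous in time, J. Math. Pures Appl. 84 (2005), 471--491.

\bibitem{DE} R. J. Duffin and J. J. Eachus, Some notes on an expansion theorem of Paley and Wiener, Bull. Amer. Math. Soc. 48 (1942), 850--855.

\bibitem{GK} K. Gr\"ochenig and A. Klotz, Necessary density conditions for sampling and interpolation in spectral subspaces of elliptic differential operators, arXiv:2108.11152.

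\bibitem{KLP} S. Krymskii, A. Logunov and F. Pagano, Eigenfunctions with double exponential rate of localization, arXiv:2501.15354.

\bibitem{MS} J. Mallet-Paret and G. R. Sell, Inertial manifolds for reaction diffusion equations in higher space dimensions, J. Amer. Math. Soc. 1 (1988), 805--866.

\bibitem{Mil} K. Miller, Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients, Arch. Rational Mech. Anal. 54 (1974), 105--117.

\bibitem{Moser} J. Moser, A Harnack inequality for parabolic differential equations, Comm. Pure Appl. Math. 17 (1964), 101--134.

\bibitem{Nash} J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math. 80 (1958), 931--954.

\bibitem{Pes} I. Pesenson, A sampling theorem on homogeneous manifolds, Trans. Amer. Math. Soc. 352 (2000), 4257--4269.

\bibitem{Pli} A. Pli\'s, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, Bull. Acad. Polon. Sci. 11 (1963), 95--100.

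\bibitem{Tem} R. Temam, Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd ed., Springer, 1997.

\bibitem{Tml} V. Temlyakov, On optimal recovery in $L_2$, J. Complexity 65 (2021), 101545.

\bibitem{WWZ} G. Wang, M. Wang and Y. Zhang, Asymptotic observability identity for the heat equation in $\R^d$, arXiv:1810.10849.

\bibitem{WZZ} M. Wang, C. Zhang and L. Zhang, Observability on lattice points for heat equations and applications, arXiv:1812.00356.

\end{thebibliography}

\end{document}
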